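\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Par}{\mathsf{Parent}}

\begin{document}

\title{Nearly Tight-in-$\Delta$ Lower Bounds for\\ Maximal Independent Set on Power Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be an $n$-vertex network of maximum degree $\Delta$. For constant $k$, a maximal independent set (MIS) of the power graph $G^k$ can be computed in $O(\Delta^k+\log^* n)$ rounds of the LOCAL model. Barenboim and Goldenberg attained this dependence on $\Delta$, up to polylogarithmic factors, in the CONGEST model, and went polynomially below it for coloring. We show that MIS admits no such improvement, unless the dependence on $n$ is far larger than $\log^* n$. We prove the following lower bounds in the LOCAL model.
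\begin{itemize}
\item For every constant $k$, an MIS of $G^k$ requires $\Omega(\min\{\Delta^k/\log\Delta,\ \log_\Delta n\})$ deterministic rounds, even when $G$ is a tree. The best earlier bound that we know of has $\Delta^{1/k}$ as its first term.
\item On general graphs, an MIS of $G^2$ requires $\Omega(\min\{\Delta^2,\ \log_\Delta n\})$ deterministic rounds. The first term is tight.
\item For constants $0\le s<k$, a $(k+1,k+s)$-ruling set requires $\Omega(\min\{\Delta^{k-s}/\log\Delta,\ \log_\Delta n\})$ deterministic rounds, even on trees.
\item When $k$ grows, an MIS of $G^k$ requires $\Omega(\min\{2^{k/2},\log n\})-O(k)$ deterministic rounds already on graphs of maximum degree $6$.
\end{itemize}
All four bounds hold for randomized algorithms with $n$ replaced by $\log n$. They follow from one short argument about finite two-player games.
\end{abstract}

\section{Introduction}

\subsection{Model and Results}

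A network is a connected graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$. The vertices carry distinct IDs, and they start out knowing $n$, $\Delta$ and the IDs of their neighbors. They communicate in synchronous rounds. Messages have $O(\log n)$ bits in the CONGEST model and arbitrary length in the LOCAL model, so a lower bound for LOCAL applies to both. Our bounds hold already when the IDs are $1,\dots,n$. A randomized algorithm has to succeed with probability at least $1-1/n$ on every input.

The {\em power graph} $G^k$ joins every two vertices whose distance in $G$ is at most $k$. An {\em $(\alpha,\beta)$-ruling set} is a set $S$ whose members are at distance at least $\alpha$ from each other, such that every vertex is within distance $\beta$ of $S$. A maximal independent set (MIS) of $G^k$ is the same as a $(k+1,k)$-ruling set of $G$.

A central question about symmetry breaking is how small $f(\Delta)$ can be in a running time of the form $f(\Delta)+O(\log^* n)$. For $k=1$, MIS and coloring behave differently. For MIS the answer is $\Theta(\Delta)$ \cite{BEK14,BBHORS19}, while $(\Delta+1)$-coloring can be solved with sublinear $f$ \cite{B15}, and in fact with $f(\Delta)=O(\sqrt\Delta)$ \cite{FK26}.

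Barenboim and Goldenberg \cite{BG23} took up this question for power graphs in the CONGEST model. They color $G^k$ with $O(\Delta^k)$ colors in time whose dependence on the degree is $\tilde O(\Delta^{k-1})$. Their MIS algorithm then visits the color classes one by one, and takes $\tilde O(k\Delta^k+k\Delta^{k-1}\log^* n)$ rounds. Even with unbounded messages, simulating \cite{BEK14} on $G^k$ gives only $O(\Delta^k+\log^* n)$ for constant $k$. This leaves open whether MIS of $G^k$ can also be brought polynomially below $\Delta^k$.

The lower bound for $k=1$ does not settle this, because $G^k$ is far from an arbitrary graph of degree $\Delta^k$. Encoding a hard instance in $G^k$ takes auxiliary vertices. These vertices may join the MIS themselves, and one of them can dominate an entire gadget. Balliu, Brandt, Kuhn and Olivetti \cite{BBKO23} proved a tight bound for hypergraph maximal matching, which is the variant of MIS on the square of a bipartite graph in which only one side takes part. They described it as a possible step towards MIS of $G^2$. For MIS of $G^k$ itself, the best published dependence on $\Delta$ that we know of comes from the bound $\Omega(\min\{\Delta^{1/k},\log_\Delta n\})$ for $(2,k)$-ruling sets \cite{BBKO22}.

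We determine the dependence on $\Delta$ up to a logarithmic factor. For every constant $k$, computing an MIS of $G^k$ takes
\[
\Omega\Big(\min\Big\{\frac{\Delta^k}{\log\Delta},\ \log_\Delta n\Big\}\Big)
\qquad\mbox{and}\qquad
\Omega\Big(\min\Big\{\frac{\Delta^k}{\log\Delta},\ \log_\Delta\log n\Big\}\Big)
\]
rounds for deterministic and for randomized algorithms, respectively, even on trees (Theorem \ref{thm:trees}). In particular, every algorithm with running time $f(\Delta)+O(\log^* n)$ has $f(\Delta)=\Omega(\Delta^k/\log\Delta)$. For $n=\Delta^{\Delta^k}$, for example, the MIS algorithm of \cite{BG23} is optimal among deterministic algorithms up to polylogarithmic factors in $\Delta$, even if the others may send unbounded messages.

The same theorem covers $(k+1,k+s)$-ruling sets for $0\le s<k$, with $\Delta^{k-s}$ in place of $\Delta^k$. For $G^2$ on general graphs we remove the logarithmic factor, so there the optimal $f(\Delta)$ is $\Theta(\Delta^2)$ (Theorem \ref{thm:square}). We also show that on large enough networks of maximum degree $6$ the running time must be exponential in $k$ (Theorem \ref{thm:largek}).

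In statements about constant $k$, hidden constants may depend on $k$. A bound $\Omega(\min\{a,b\})$ is asserted when both $a$ and $b$ exceed a sufficiently large constant.

\subsection{Our Techniques}

Call a set of vertices {\em $k$-avoiding} if no two of them are at distance exactly $k$. Given a $T$-round MIS algorithm for $G^k$ on large networks, and a graph $F$ of maximum degree $\Delta/2$, we partition $F$ into $O(T+k)$ sets that are $k$-avoiding. Any graph $F$ that needs many such sets therefore gives a lower bound.

Our networks are glued from blocks in a locally tree-like pattern, with each vertex in two blocks. A vertex $x$ thus has two sides. An inner player and an outer player build the two sides layer by layer, and the outcome of their game is the behavior of the algorithm at $x$.

Consider first $k=1$. Call a position {\em critical} if the outer player can still force $x$ into the MIS, and can also force it out. We show that for most sides the inner player can avoid all critical positions, and at the same time deny $x$ a dominator on the inner side. Suppose that this fails for many vertices of one block. We place $F$ on these vertices and let their outer players play together, each keeping its vertex out from its first critical position on. Every vertex of $F$ must then meet a critical position. Two adjacent vertices cannot meet one at the same time, since both could then be forced in. So the time of the first critical position is a proper coloring of $F$ with too few colors.

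Hence both sides of some vertex $x$ have such inner strategies, and we run the two against each other. The vertex $x$ gets no dominator, so it is in the MIS. But since no position is critical, the ability to keep $x$ out passes from one side to the other at every step, up to the end of the game. This is a contradiction.

For $k>1$ it is not enough to keep $x$ out, since a selected vertex just outside a block dominates many vertices inside it. We therefore ask for more: if $x$ is dominated from the outer side, then the dominator has to be at distance $k$, where it is useless to the other vertices of the block. The price is that determinacy now supplies only a weak way of forcing $x$ in. It produces a selected vertex at distance less than $k$ from $x$, reached through the block. The key observation is that this suffices. If two vertices at distance exactly $k$ use the weak strategy and all others stay out, then neither can serve the other, and both are selected.

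\subsection{Related Work}

The lower bounds for MIS, ruling sets and hypergraph matching in \cite{BBHORS19,BBO20,BBKO22,BBKO23} use round elimination \cite{Br19}. The insight that each round of an MIS algorithm is worth one color comes from \cite{BBO20,BBKO22}, and our critical positions are a game form of it. The proof below needs no sequence of intermediate problems, and for $k=1$ it gives a short proof of the known $\Omega(\Delta)$ bound.

Lower bounds through determinacy originate with Marks \cite{M16}. Brandt, Chang, Greb\'ik, Grunau, Rozho\v{n} and Vidny\'anszky \cite{BCGGRV22} adapted his method to the LOCAL model, using a high-girth graph of IDs, to prove $\Omega(\log n)$ bounds at fixed degree. Our host graph plays the same role, as does the support graph in \cite{BBBO24}. MIS takes $O(\log^* n)$ rounds at fixed degree, so our argument has to depend on the length of the game. Critical positions also resemble the bivalent configurations of Fischer, Lynch and Paterson \cite{FLP85}. Section \ref{sec:transfer} uses the standard ID reduction and derandomization arguments of \cite{L92,CKP16}. The random graph in Section \ref{sec:trees} is an exact-distance variant of those of Alon and Mohar \cite{AM02}; see \cite{FKRSV26} for a similar use of Janson's inequality.

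Most work on power graphs concerns the cost of small messages. Coloring algorithms appear in \cite{HKM20,BG23,FHN24}, and a lower bound for verifying a coloring in \cite{FHN20}. Maus, Peltonen and Uitto \cite{MPU23} gave deterministic ruling set algorithms and randomized MIS algorithms for $G^k$.

In the LOCAL model, for constant $k$, an MIS of $G^k$ can be computed in $\mathrm{poly}(\log n)$ deterministic rounds and in $O(\log\Delta)+\mathrm{poly}(\log\log n)$ randomized rounds \cite{RG20,G16}. So the terms that depend on $n$ cannot be dropped from our bounds. As a function of $n$ alone, a nearly logarithmic randomized lower bound for MIS was recently proved by Khoury and Schild \cite{KS26}.

\section{From a rule of radius $r$ to a coloring with $r+\beta+2$ colors}\label{sec:games}

From now on $k\ge1$ and $s\ge0$ are integers, $\beta=k+s$, and a {\em ruling set} without further parameters is a $(k+1,\beta)$-ruling set. The case $s=0$ is MIS of $G^k$. The {\em ball} $B(x,r)$ is the subgraph induced by the vertices within distance $r$ of $x$, rooted at $x$.

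\subsection{High level description}

For a graph $F$, let $\chi_{k,s}(F)$ be the smallest number of $k$-avoiding sets of $F$ such that every vertex of $F$ is within distance $s$ of their union. Thus $\chi_{k,0}(F)$ is the number of colors needed to distinguish all pairs at distance exactly $k$.

Call $F$ {\em tight} if it has no $(k+1,k-1)$-ruling set. The cycle $C_{2k}$ (a single edge if $k=1$) is tight. Indeed, such a set could contain only one of its vertices, and the opposite vertex is at distance $k$. Hence any graph can be made tight by adding $C_{2k}$ as a component, and this does not decrease $\chi_{k,s}$.

Fix integers $d\ge1$, $g\ge3$ and $r\ge0$, and put $R=r+\beta+1$. Fix a tight graph $F$ with $f$ vertices, maximum degree at most $d$ and girth at least $g$. Let the {\em host} $H$ be a finite $4f$-regular graph of girth at least $2R+4$.

All networks in this section have the vertex set $V=E(H)$, with a fixed linear order, and they need not be connected. The $4f$ edges incident to a vertex of $H$ form a {\em block}, and we identify the blocks with the vertices of $H$. Each $x\in V$ lies in exactly two blocks, and two blocks have at most one common element.

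To {\em fill} a block $K$ is to choose a graph on the vertex set $K$ that has maximum degree at most $d$ and no cycle shorter than $g$. A {\em configuration} fills all blocks. Its network $G$ is the union of the chosen graphs, so $G$ has maximum degree at most $2d$.

A {\em rule of radius $r$} assigns to every configuration a ruling set $S$ of its network, in such a way that whether $x\in S$ depends only on $B(x,r)$, including the names of its vertices. We fix such a rule and prove that $\chi_{k,s}(F)\le R+1$. To do so we define two properties of a side of a vertex. We show that if the inequality fails then most sides have both properties, and that no vertex can have them on both of its sides.

\subsection{The games}

In a given configuration, let $D(x)=\dist_G(x,S)$, so that $D(x)\le\beta$. If $x\notin S$, the {\em parent} of $x$ is its first neighbor $y$ with $D(y)=D(x)-1$. Following parents from $x$ leads to $S$ in $D(x)$ steps. For a block $K$ that contains $x$ we define two events:
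\begin{align*}
\Par(x,K)&:\quad x\notin S\mbox{, and the parent of $x$ lies in $K$;}\\
\Near(x,K)&:\quad x\in S\mbox{, or both $D(x)<k$ and $\Par(x,K)$.}
\end{align*}
If $K'$ is the other block of $x$, then exactly one of $x\in S$, $\Par(x,K)$ and $\Par(x,K')$ holds.

A pair $(x,K)$ with $x\in K$ is a {\em side} of $x$. For $0\le t\le R$, {\em layer $t$} of this side consists of the blocks at distance $t$ from $K$ in the graph obtained from $H$ by deleting the edge $x$. By the girth of $H$, the layers of the two sides of $x$ are all disjoint.

\begin{lem}\label{lem:layers}
The value $D(x)$ and the parent of $x$ are determined by the fillings of layers $0,\dots,R-1$ of the two sides of $x$.
\end{lem}
\begin{proof}
Consecutive edges of a walk in $G$ lie in equal or adjacent blocks. So the $j$th edge of a walk from $x$ lies in a layer of index at most $j-1$. The given fillings therefore determine all walks of length at most $R$ from $x$, and with them the ball $B(x,r+\beta)$. This ball determines which vertices within distance $\beta$ of $x$ belong to $S$. Hence it determines all shortest paths from $x$ to $S$.
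\end{proof}

Let $K,K'$ be the blocks of $x$. The game $\Gamma(x,K)$ has two players. {\em Inner} fills the side $(x,K)$ and {\em Outer} fills the side $(x,K')$. Inner fills its layer $0$, then Outer fills its layer $0$, then Inner fills its layer $1$, and so on. Both see all earlier moves. {\em Position $t$} is reached when Inner has filled its layers $0,\dots,t$ and Outer its layers $0,\dots,t-1$. The start is position $-1$, and the game ends in position $R$. By Lemma \ref{lem:layers}, a complete play decides all the events above for $x$.

A player {\em can force} a property of the play from a position if it has a strategy from that position that guarantees the property. In position $R$ this just means that the property holds. The game is finite and has perfect information, so it is determined: from any position, a player can force a property if and only if the opponent cannot force its negation.

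\begin{itemize}
\item A position $t\ge0$ of $\Gamma(x,K)$ is {\em critical} if from it Outer can force $\Near(x,K)$, and Outer can also force $\neg\Near(x,K')$. The two strategies may differ.
\item The side $(x,K)$ is {\em blocking} if Inner can force $\neg\Near(x,K)$ from the start of $\Gamma(x,K)$.
\item The side $(x,K)$ is {\em safe} if Inner has a strategy from the start of $\Gamma(x,K)$ under which no position is critical and $\Par(x,K)$ fails.
\end{itemize}

The order of moves is chosen so that strategies can be combined in two ways. First, Inner fills layer $t$ using only layers of index less than $t$. Hence Inner strategies for $\Gamma(x,K)$ and $\Gamma(x,K')$ can be run against each other. Second, the Outer strategies around one block can be run together, as we show next. When a block $K$ is fixed, we write $K_x$ for the other block of $x\in K$.

\begin{lem}\label{lem:joint}
Let $K$ be a filled block, let $U\subseteq K$, and choose an Outer strategy in $\Gamma(x,K)$ for each $x\in U$. The filling of $K$ extends to a configuration, called the joint play, in which each of these games is played according to its strategy. Position $t$ of all these games depends only on the filling of $K$ and on the moves that the strategies make in positions $0,\dots,t-1$.
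\end{lem}
\begin{proof}
The blocks within distance $R+1$ of $K$ induce a tree in $H$. Hence the sides $(y,K_y)$, $y\in K$, have disjoint layers. Moreover, for $1\le t\le R$, layer $t$ of $(x,K)$ is the union of the layers $t-1$ of the sides $(y,K_y)$ with $y\in K\setminus\{x\}$.

We proceed in stages $t=0,\dots,R-1$. Before stage $t$, the block $K$ and the layers $0,\dots,t-1$ of all sides $(y,K_y)$ are filled. For every $x\in U$ this is precisely position $t$ of $\Gamma(x,K)$. In stage $t$ we fill layer $t$ of $(y,K_y)$ as the strategy of $y$ prescribes if $y\in U$, and with edgeless graphs otherwise. After the last stage, all remaining blocks get edgeless graphs.
\end{proof}

\subsection{Proof of the bound}

To {\em place $F$ on} a set $U\subseteq K$ of size $f$ is to fill $K$ with a copy of $F$ on $U$ and no other edges. In that case, if $x\in U$ satisfies $\Par(x,K)$, then its parent is one of its neighbors in $F$.

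\begin{lem}\label{lem:blocking}
Every block $K$ contains fewer than $f$ vertices $x$ for which $(x,K)$ is not blocking.
\end{lem}
\begin{proof}
Otherwise, place $F$ on a set $U$ of $f$ such vertices. By determinacy, Outer can force $\Near(x,K)$ for each $x\in U$. Consider the joint play of these strategies. Every $x\in U$ has $D(x)<k$, and either lies in $S$ or has its parent among its neighbors in $F$. So the parent path from $x$ stays in $F$ and reaches $S$ within $k-1$ steps. Distances in $F$ are at least those in $G$. Thus $S\cap U$ is a $(k+1,k-1)$-ruling set of $F$, although $F$ is tight.
\end{proof}

\begin{lem}\label{lem:safe}
If $\chi_{k,s}(F)>R+1$, then every block $K$ contains fewer than $f$ vertices $x$ for which $(x,K)$ is not safe.
\end{lem}
\begin{proof}
Otherwise, place $F$ on a set $U$ of $f$ such vertices. By determinacy, for each $x\in U$ Outer has a strategy in $\Gamma(x,K)$ under which some position is critical or $\Par(x,K)$ holds. Let $\sigma_x$ follow this strategy until the first critical position, and from there follow a strategy that forces $\neg\Near(x,K_x)$. Since $\Par(x,K)$ also implies $\neg\Near(x,K_x)$, every play according to $\sigma_x$ satisfies:
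\begin{enumerate}
\item[(i)] $x\notin S$, and if the parent of $x$ lies outside $K$, then $D(x)\ge k$;
\item[(ii)] if no position is critical, then the parent of $x$ lies in $K$.
\end{enumerate}
Here (i) is a restatement of $\neg\Near(x,K_x)$.

Consider the joint play of the strategies $\sigma_x$. For $0\le t\le R$, let $W_t$ be the set of all $x\in U$ whose first critical position is position $t$. We show that these $R+1$ sets contradict $\chi_{k,s}(F)>R+1$.

\smallskip\noindent{\bf Every $x\in U$ is within distance $s$ of $W_0\cup\dots\cup W_R$ in $F$.}
By (i), no vertex of $U$ lies in $S$. So the parent path from $x$ runs in $F$ up to a vertex $z\in U$ whose parent lies outside $K$. By (ii), $z$ belongs to some $W_t$. By (i), $D(z)\ge k$. Hence $\dist_F(x,z)\le D(x)-D(z)\le\beta-k=s$.

\smallskip\noindent{\bf Every $W_t$ is $k$-avoiding in $F$.}
Suppose that $x,y\in W_t$ and $\dist_F(x,y)=k$. Consider a second joint play, which agrees with the first up to position $t$. That position is critical for $x$ and for $y$. From it, their Outer players switch to strategies that force $\Near(x,K)$ and $\Near(y,K)$, respectively. Every other $z\in U$ keeps $\sigma_z$. In the rest of the proof, $G$, $S$, $D$ and the parents refer to the second play. Property (i) still holds for all $z\in U\setminus\{x,y\}$, so $S\cap U\subseteq\{x,y\}$.

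By $\Near(x,K)$ we have $D(x)<k$. Let $z\in U\setminus S$ be a vertex on the parent path from $x$, so that $D(z)<k$. Then the parent of $z$ lies in $K$. This follows from $\Near(z,K)$ if $z\in\{x,y\}$, and from (i) otherwise. Hence the path stays in $F$, and ends in a vertex of $S\cap U$ after fewer than $k$ steps. This vertex is not $y$, because $\dist_F(x,y)=k$. So it is $x$, and $x\in S$. By symmetry $y\in S$. This is impossible, since $\dist_G(x,y)\le k$.
\end{proof}

\begin{lem}\label{lem:both}
There is no vertex whose two sides are both blocking and safe.
\end{lem}
\begin{proof}
Suppose that $x$ is such a vertex. Run the two Inner strategies that witness safety against each other. This fills layers $0,\dots,R$ of both sides, and gives a play of each of the two games at $x$. We call these the {\em reference plays}. They have the same outcome, and none of their positions is critical. In this outcome $x$ has a parent in neither of its blocks, so $x\in S$.

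We claim that for each $t=-1,0,\dots,R$ there is a block $K\ni x$ such that Inner can force $\neg\Near(x,K)$ from position $t$ of the reference play of $\Gamma(x,K)$. The proof is by induction on $t$.

\smallskip\noindent{\bf Base ($t=-1$):} Either block will do, since both sides are blocking.

\smallskip\noindent{\bf Step:} Let $t<R$, let $K$ be the block for $t$, and let $\tau$ be the corresponding strategy. Let $K'$ be the other block of $x$, and let $\pi$ be position $t+1$ of the reference play of $\Gamma(x,K')$.

Suppose that Inner has a strategy $\tau'$ in $\Gamma(x,K')$ that forces $\Near(x,K)$ from $\pi$. Keep the reference fillings of layers $0,\dots,t$ of $(x,K)$ and of layers $0,\dots,t+1$ of $(x,K')$. Fill layer $t+1$ of $(x,K)$ according to $\tau$. Then fill all later layers by running $\tau$ and $\tau'$ against each other. The result follows $\tau$ from position $t$ of $\Gamma(x,K)$, and follows $\tau'$ from $\pi$. So $\Near(x,K)$ both fails and holds, which is absurd.

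By determinacy, Outer can therefore force $\neg\Near(x,K)$ from $\pi$. This is one of the two conditions for a position of $\Gamma(x,K')$ to be critical. Since $\pi$ is not critical, the other condition fails: Outer cannot force $\Near(x,K')$ from $\pi$. So Inner can force $\neg\Near(x,K')$ from $\pi$, and the claim holds for $t+1$ with the block $K'$.

\smallskip
In position $R$ the game is over. So the claim says that $\Near(x,K)$ fails in the reference outcome, for one of the blocks $K$. This contradicts $x\in S$.
\end{proof}

The three lemmas combine into the main result of this section.

\begin{thm}\label{thm:rule}
Let $F$ and $H$ be as above. If there is a rule of radius $r$, then $\chi_{k,s}(F)\le r+\beta+2$.
\end{thm}
\begin{proof}
Otherwise $\chi_{k,s}(F)>R+1$. By Lemmas \ref{lem:blocking} and \ref{lem:safe}, fewer than $2f\cdot|V(H)|$ sides fail to be both blocking and safe. The network has $|E(H)|=2f\cdot|V(H)|$ vertices. So some vertex has no such side, contrary to Lemma \ref{lem:both}.
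\end{proof}

\section{From distributed algorithms to rules}\label{sec:transfer}

The networks of Section \ref{sec:games} may have far more than $n$ vertices, and they need not be trees. In this section we show that an algorithm for $n$-vertex inputs nevertheless yields a rule. Put
\[
\Lambda=\log_\Delta n\ \mbox{ for deterministic algorithms,}\qquad
\Lambda=\log_\Delta\log_2 n\ \mbox{ for randomized algorithms.}
\]
We use the following theorem of Erd\H{o}s and Sachs \cite{ES63}: for all $m,\gamma\ge3$ there is an $m$-regular graph with girth at least $\gamma$ and at most $m^\gamma$ vertices.

\begin{thm}\label{thm:transfer}
There is an absolute constant $c_0$ with the following property. Let $\Delta\ge4$, and suppose that a $T$-round LOCAL algorithm computes a $(k+1,\beta)$-ruling set in all connected $n$-vertex graphs of maximum degree $\Delta$. Put $\rho=T+\beta+1$. Then every tight graph $F$ with maximum degree at most $\Delta/2$ and at most $\Delta^{4\rho+4}$ vertices satisfies
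\[
T\ \ge\ \min\Big\{\frac{\chi_{k,s}(F)-2}{3},\ \frac{\Lambda}{c_0}\Big\}-\beta-1.
\]
If $F$ has girth at least $2\rho+2$, it is enough that the algorithm works on trees.
\end{thm}
\begin{proof}
We may assume that $\Lambda>c_0\rho$, since otherwise the inequality holds. We construct a rule of radius $r=2\rho+T+1$. As $r+\beta=3\rho$, Theorem \ref{thm:rule} then gives $\chi_{k,s}(F)\le3\rho+2$, which is the desired inequality.

\smallskip\noindent{\bf The host.}
Let $d=\lfloor\Delta/2\rfloor$ and $f=|V(F)|$. Let $g=2\rho+2$ in the case of trees, and $g=3$ otherwise. Choose a $4f$-regular host $H$ of girth at least $2R+4=6\rho+6$, with at most $(4f)^{6\rho+6}$ vertices. Then $h=\lceil\log_2|V|\rceil$ is $O(\rho^2\log\Delta)$.

Every network has girth at least $g$. Indeed, if a cycle does not lie within one block, then the vertices at which it changes blocks form a closed trail in $H$, and so its length is at least the girth of $H$. In the case of trees, all balls of radius $\rho$ are therefore trees.

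\smallskip\noindent{\bf Short labels.}
We apply one step of Linial's color reduction \cite{L92}. A ball of radius $2\rho$ has at most $L=\Delta^{2\rho+1}$ vertices. Take a prime $q$ with $Lh<q\le2Lh$, and assign to the elements $x\in V$ distinct polynomials $P_x$ over $\mathbb Z_q$ of degree less than $h$. Two of them agree in fewer than $h$ points. So for each $x$ there is a first point $a$ at which $P_x$ differs from the polynomials of all other vertices of $B(x,2\rho)$. Label $x$ by the pair $(a,P_x(a))$.

Vertices within distance $2\rho$ of each other get distinct labels. We regard the labels as numbers in $\{1,\dots,\ell\}$, where $\ell=q^2=\Delta^{O(\rho)}$. Choose $c_0$ so that $\ell^2\le\Delta^{c_0\rho}$. Then $n>\ell^2$, and in the randomized case $n>2^{\ell^2}$.

\smallskip\noindent{\bf Completions.}
Call a component of a network {\em small} if one of its vertices is within distance $\rho$ of all the others. Let $x$ lie in a component that is not small, and let $B$ be the labeled ball $B(x,\rho)$. Its labels are distinct. Some vertex at distance $\rho$ from $x$ has a neighbor outside $B$, and so has degree less than $\Delta$ in $B$.

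Take a vertex of $B$ at distance $\rho$ from $x$ whose degree in $B$ is less than $\Delta$. Attach a path to it, and attach $\Delta-1$ leaves to the far end of the path. Choose the length of the path so that the total number of vertices is $n$, which is possible since $n>\ell^2>L+\Delta$. Give the unused IDs in $\{1,\dots,n\}$ to the new vertices. The result is a legal input of the algorithm, and in it the ball of radius $\rho$ around $x$ is still $B$. For every possible labeled ball $B$ we fix one such input, and call it the {\em completion} of $B$.

There are at most $2^{\ell^2}$ rooted graphs whose vertex sets are subsets of $\{1,\dots,\ell\}$. So in the randomized case there are fewer than $n$ completions. By a union bound, we can fix a random string for each ID so that the algorithm succeeds on all of them. In either case we now have a deterministic $T$-round algorithm that is correct on all completions. Its decision at a vertex is a function $\Phi$ of the labeled ball of radius $T+1$.

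\smallskip\noindent{\bf The rule.}
In a small component, select the lexicographically first MIS of its $k$th power. From its ball of radius $2\rho+1\le r$, a vertex can tell whether its component is small, and if so it sees the entire component. In the other components, each vertex applies $\Phi$ to its labeled ball of radius $T+1$. The labels in this ball are determined by the ball of radius $r$.

It remains to check the result at a vertex $x$ of a component that is not small. Since $\rho=\beta+T+1$, all vertices within distance $\beta$ of $x$ decide as they do in the completion of $B(x,\rho)$. There the algorithm is correct. Hence some vertex within distance $\beta$ of $x$ is selected, and if $x$ is selected then no other vertex within distance $k$ of it is. So the rule always produces a ruling set.
\end{proof}

\section{Lower bounds for MIS and ruling sets of power graphs}

It remains to find graphs $F$ for which $\chi_{k,s}(F)$ is large. When we apply Theorem \ref{thm:transfer}, we write $d=\lfloor\Delta/2\rfloor$.

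\subsection{An $\Omega(\Delta^2)$ bound for $G^2$}

For $k=1$, the clique on $d+1$ vertices is tight and has $\chi_{1,0}=d+1$. So Theorem \ref{thm:transfer} recovers the known bound $\Omega(\min\{\Delta,\Lambda\})$ for MIS on general graphs.

For $k=2$ and $\Delta\ge6$, take a prime $q$ with $(d-1)/2<q\le d-1$. The incidence graph of the points and lines of the affine plane over $\mathbb Z_q$ has maximum degree $q+1\le d$. Every two of its $q^2$ points are at distance exactly $2$. Adding a component $C_4$ gives a tight graph $F$ with $2q^2+q+4$ vertices and $\chi_{2,0}(F)\ge q^2=\Omega(\Delta^2)$. Theorem \ref{thm:transfer} now yields the following.

\begin{thm}\label{thm:square}
On connected $n$-vertex graphs of maximum degree $\Delta$, computing an MIS of $G^2$ in the LOCAL model requires $\Omega(\min\{\Delta^2,\log_\Delta n\})$ deterministic rounds and $\Omega(\min\{\Delta^2,\log_\Delta\log n\})$ randomized rounds.
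\end{thm}

\subsection{An $\Omega(\Delta^k/\log\Delta)$ bound for $G^k$ on trees}\label{sec:trees}

We use Janson's inequality \cite[Chapter 8]{AS}. Consider a family of edge sets in a random graph whose edges are independent. Let $\mu$ be the expected number of members that are present. Let $\xi$ be the expected number of ordered pairs of distinct members that share an edge and are both present. Then the probability that no member is present is at most $\exp(-\mu+\xi/2)$.

\begin{lem}\label{lem:random}
For every $k\ge1$ there are constants $C_k$ and $d_k$ such that the following holds for all $d\ge d_k$ and $g>2k$. There is a graph $F$ with $f\le d^{2g}$ vertices, maximum degree at most $d$ and girth at least $g$, in which every $k$-avoiding set has at most $C_k\cdot f\ln d/d^k$ vertices.
\end{lem}
\begin{proof}
All thresholds on $d$ and all hidden constants in this proof depend only on $k$. Put
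\[
N=d^{2g},\qquad \delta=d/6,\qquad p=\delta/N,\qquad
a=\big\lceil(2k+1)2^{k+2}N\ln d/\delta^k\big\rceil.
\]
For large $d$ we have $a\ge8N/d^k$, $a/N=O(\ln d/d^k)$ and $N-2a-k\ge N/2$. Consider the random graph on $N$ vertices in which each edge is present independently with probability $p$.

The expected number of vertices of degree at least $d$ is at most $N(e\delta/d)^d\le N2^{-d}$. The expected number of cycles shorter than $g$ is at most $\sum_{i<g}\delta^i\le d^g$. For large $d$, each of these bounds is at most $N/d^k\le a/8$. By Markov's inequality, with probability at least $3/4$ there is a set of $a$ vertices whose removal leaves maximum degree at most $d$ and girth at least $g$.

Next, fix disjoint sets $A$ and $Z$ of $a$ vertices each. Call a path {\em admissible} if it has $k$ edges, both of its ends lie in $A$, and its other vertices lie outside $A\cup Z$. The expected number of admissible paths that are present is
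\[
\mu\ \ge\ \frac{a^2}{4}\Big(\frac N2\Big)^{k-1}p^k
\ =\ \frac{a^2\delta^k}{2^{k+1}N}\ \ge\ 2(2k+1)\,a\ln d.
\]

To bound $\xi$, condition on the presence of an admissible path $P$. Consider the admissible paths $Q\ne P$ that share $j\ge1$ edges and $v$ vertices with $P$, and have $i\in\{0,1,2\}$ of their ends on $P$. Note that $j\le k-1$. There are $O((a/N)^{2-i}N^{k+1-v})$ such paths, and each is present with probability $p^{k-j}$. So their expected number is
\[
O\big((a/N)^{2-i}\cdot\delta^{k-j}\cdot N^{j+1-v}\big).
\]
The shared vertices and edges form a subforest of $Q$, so $v\ge j+1$. If $i\le1$, the expression is therefore $O((a/N)\delta^{k-1})=O(\ln d/d)$. If $i=2$, this forest contains both ends of $Q$ but not all of its edges. Then $v\ge j+2$, and the expression is $O(\delta^{k-1}/N)=O(1/d)$. Summing over $j$, $v$, $i$ and $P$ gives $\xi=O(\mu\ln d/d)$, which is at most $\mu$ for large $d$.

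By Janson's inequality, the probability that no admissible path is present is at most $e^{-\mu/2}\le d^{-(2k+1)a}$. The number of pairs $(A,Z)$ is at most $(eN/a)^{2a}\le d^{2ka}$. So with probability at least $1-d^{-a}>1/2$, every pair has an admissible path.

Take an outcome with both properties. Let $F$ be obtained by removing a set $Z$ of $a$ vertices so that the degree and girth bounds hold. Then $f=N-a\ge N/2$. Every set of $a$ vertices of $F$ contains the ends of a path with $k$ edges in $F$. Since $g>2k$, this is a shortest path, and the set is not $k$-avoiding. As $a=O(f\ln d/d^k)$, the lemma follows.
\end{proof}

\begin{thm}\label{thm:trees}
Let $k\ge1$ and $0\le s<k$ be constants. On $n$-vertex trees of maximum degree $\Delta$, computing a $(k+1,k+s)$-ruling set in the LOCAL model requires
\[
\Omega\Big(\min\Big\{\frac{\Delta^{k-s}}{\log\Delta},\ \log_\Delta n\Big\}\Big)
\qquad\mbox{and}\qquad
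\Omega\Big(\min\Big\{\frac{\Delta^{k-s}}{\log\Delta},\ \log_\Delta\log n\Big\}\Big)
\]
rounds for deterministic and for randomized algorithms, respectively. For $s=0$ these are lower bounds for MIS of $G^k$.
\end{thm}
\begin{proof}
Consider a $T$-round algorithm, and put $\rho=T+\beta+1$. Let $F$ be the graph of Lemma \ref{lem:random} for $g=2\rho+2>2k$. It has at most $\Delta^{4\rho+4}$ vertices. A ball of radius $j$ in $F$ has at most $2d^j$ vertices. So at most $2C_kf\ln d/d^{k-j}$ vertices are within distance $j$ of any one $k$-avoiding set, and
\[
\chi_{k,j}(F)\ \ge\ \frac{d^{k-j}}{2C_k\ln d}\qquad\mbox{for all } j\ge0.
\]
For large $d$ this gives $\chi_{k,k-1}(F)>1$. A $(k+1,k-1)$-ruling set would be a single $k$-avoiding set within distance $k-1$ of all vertices, so $F$ is tight. The result follows from Theorem \ref{thm:transfer} and the case $j=s$.
\end{proof}

For $n=2^{\Delta^{\Delta^k}}$, the first term attains the minimum in Theorems \ref{thm:square} and \ref{thm:trees}, while $\log^* n=O(\log^*\Delta)$. This gives the following corollary.

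\begin{col}
Let $k$ be a constant. Suppose that a deterministic or randomized algorithm computes an MIS of $G^k$ in $f(\Delta)+O(\log^* n)$ rounds on all networks, in the LOCAL or CONGEST model. Then $f(\Delta)=\Omega(\Delta^k/\log\Delta)$. If $k=2$, then $f(\Delta)=\Omega(\Delta^2)$.
\end{col}

The exponent in Theorem \ref{thm:trees} has to decrease linearly with $s$, as the following two-step LOCAL algorithm shows. Let $1\le s\le2k/3$ and $j=\lfloor s/2\rfloor$. Compute an MIS $X$ of $G^s$, and then an MIS of the subgraph of $G^k$ induced by $X$. The result is a $(k+1,k+s)$-ruling set. The balls of radius $j$ around the members of $X$ are disjoint, and those centered within distance $k$ of a vertex $x$ all meet $B(x,k-j)$. So the second graph has degree $O(\Delta^{k-j})$. Since $s\le k-j$, the algorithm of \cite{BEK14} performs both steps in $O(\Delta^{k-\lfloor s/2\rfloor}+\log^* n)$ rounds.

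\subsection{Exponential dependence on $k$ in graphs of bounded degree}

Lemma \ref{lem:random} needs the degree to be large in terms of $k$. The next construction gives a smaller exponent, but works for all $k\ge1$ and $\Delta\ge6$.

Let $b=d-1$ and $j=\lfloor(k-1)/2\rfloor$. Take $b^j+1$ complete $b$-ary trees of depth $j$. For every two trees, join a leaf of one to a leaf of the other by a new path with $k-2j$ edges, using each leaf once. The maximum degree is at most $d$. A path between two roots must descend the first tree, cross a joining path and climb the last tree. So every two roots are at distance exactly $k$.

Adding a component $C_{2k}$ gives a tight graph $F$ with at most $6b^{2j}+2k\le\Delta^{4k+4}$ vertices and $\chi_{k,0}(F)>b^j$. Theorem \ref{thm:transfer} turns this into the following bound.

\begin{thm}\label{thm:largek}
There is an absolute constant $c>0$ such that for all $k\ge1$ and $\Delta\ge6$, a deterministic LOCAL algorithm for MIS of $G^k$ on connected $n$-vertex graphs of maximum degree $\Delta$ requires at least
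\[
c\cdot\min\big\{(\lfloor\Delta/2\rfloor-1)^{\lfloor(k-1)/2\rfloor},\ \log_\Delta n\big\}-k-2
\]
rounds. The same holds for randomized algorithms with $\log_\Delta\log_2 n$ in place of $\log_\Delta n$.
\end{thm}

In particular, no algorithm computes an MIS of $G^k$ in $\mathrm{poly}(k)\cdot\log^* n$ rounds on all graphs of maximum degree $6$.

\section*{Conclusion}

For constant $k$, and with an additive $O(\log^* n)$ dependence on $n$, visiting $\Delta^k$ color classes one by one is essentially the best way to compute an MIS of $G^k$. The gap between MIS and coloring that is known for $G$ thus persists for all constant powers, even when the coloring algorithm is restricted to small messages and the MIS algorithm is not.

Two gaps remain. For $k\ge3$ we do not know whether the factor $\log\Delta$ can be removed. For $(k+1,k+s)$-ruling sets with $1\le s\le2k/3$, the exponent of $\Delta$ lies between $k-s$ and $k-\lfloor s/2\rfloor$, and we do not determine it.

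\end{document}
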